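\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L_\beta}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\Argmin}{Argmin}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Convergence Proof for the Alternating Direction Method of Multipliers on a Class of Nonconvex and Nonsmooth Problems}
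\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the convergence theorem of Yang, Pong and Chen for a nonconvex three-block alternating direction method of multipliers (ADMM) with a general dual step-size. Evaluating the last subproblem at a feasible point shows that the potential equals the original objective plus a quadratic form in the constraint residual. The analysis can then be carried out on the objective itself: boundedness is immediate, and convergence of the whole sequence follows from one telescoping inequality. The same argument covers all dual step-sizes in $(0,2)$, needs no continuity of the regularizers, and uses the Kurdyka-{\L}ojasiewicz property only for the objective at one point. Two periodic examples show that the resulting threshold on the penalty parameter cannot be lowered.
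\end{abstract}

\section{Introduction}

This paper is concerned with the problem
\begin{equation}\label{model}
\min_{L,S}\ \cF(L,S):=\Psi(L)+\Phi(S)+\tfrac12\|D-\cA(\cB L+\cC S)\|^2,
\end{equation}
in which $D\in\mathbb R^{m\times n}$, the norm is the Frobenius norm, and
\begin{itemize}
\item $\Psi,\Phi:\mathbb R^{m\times n}\to[0,\infty]$ are proper and lower semicontinuous, with $\Psi$ convex;
\item $\cA,\cB,\cC$ are linear operators on $\mathbb R^{m\times n}$, the last two being injective.
\end{itemize}
A typical instance splits a video $D$ into a low-rank background $L$ and a sparse foreground $S$.

Yang, Pong and Chen \cite{YPC} applied a three-block ADMM with dual step-size $\tau$ to \eqref{model}. For $\tau$ below the golden ratio, a penalty parameter above an explicit threshold and a suitable first iterate, they proved that the iterates are bounded and have stationary cluster points. They also proved that the iterates converge if a certain potential function has the Kurdyka-{\L}ojasiewicz (KL) property. Theorem~\ref{thm:YPC} below gives the full statement. Much of their proof is spent on the multiplier. Its norm is estimated to obtain boundedness. Its increments enter the subgradient bound for the potential, and must then be removed from a KL recursion that spans several iterations.

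Later work enlarged the range of $\tau$ to $(0,2)$ in related settings. Gon\c{c}alves, Melo and Monteiro \cite{GMM} obtained complexity bounds for two blocks. Bo\c{t} and Nguyen \cite{BN} proved convergence of the iterates for two blocks, using a regularized augmented Lagrangian, a multi-step summation lemma and the uniformized KL property of \cite{BST}. Yashtini \cite{Y} treated several blocks, again with an estimate of the multiplier norm. That result requires weak convexity or a positive definite proximal term in each nonsmooth block, and neither is assumed here. The multi-block analyses in \cite{HLR,WYZ} concern $\tau=1$. Themelis and Patrinos \cite{TP} gave a simple and tight two-block theory through Douglas--Rachford splitting, but their relaxation parameter is not a dual step-size. Recently, Lin et al.\ \cite{LYCM} proved convergence of two-block schemes with $\tau=1$ from a KL exponent of the objective at one cluster point.

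The present paper makes three contributions.
\begin{enumerate}
\item We prove the theorem of \cite{YPC} from a single lemma that compares the potential with the objective $\cF$. No estimate of the multiplier norm and no subgradient of the potential along the iterates is needed.
\item We replace the KL recursion by the telescoping inequality \eqref{telescope}. This removes the multi-step summation, the uniformized KL property, and the separate convergence argument for an eventually constant potential.
\item The proof yields a stronger theorem. It allows $0<\tau<2$, drops the continuity assumption on $\Psi$, weakens the KL hypothesis, and gives a penalty threshold that is sharp for every $\tau$.
\end{enumerate}

Several ingredients come from earlier work. The recursion \eqref{recursion} and the use of a squared residual in the potential are from \cite{YPC}. The convexity estimate with weight $1-|1-\tau|$ is from \cite{GMM}; see also \cite{BN,Y}. For $\tau=1$, bounding the augmented Lagrangian below by the objective is familiar from \cite{HLR,WYZ,TP}. The two-case argument behind \eqref{telescope} adapts a halving device of Merlet and Pierre \cite{MP}. It is also related to the transfer of the KL property to an objective plus a quadratic term in \cite[Theorem~3.6]{LP} and \cite[Proposition~3.7]{JLL}. The induction that keeps the iterates near a cluster point is standard \cite{ABS}. All these steps are proved below; only basic subdifferential calculus is quoted.

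Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:admm} states the algorithm and the theorem. The entire proof is in Section~\ref{sec:conv}. Section~\ref{sec:sharp} shows that the threshold is sharp, and Section~\ref{sec:end} concludes.

\section{Notation and preliminaries}\label{sec:prelim}

Tuples of matrices carry the Euclidean product norm. We write $X=(L,S)$ and
\[
f(Z):=\tfrac12\|D-\cA Z\|^2,\qquad \cQ:=\cA^*\cA,\qquad
h_0:=\liminf_{\|X\|\to\infty}\big(\Psi(L)+\Phi(S)\big).
\]
Thus $\cQ$ is the Hessian of $f$. Its extreme eigenvalues are $\lmin$ and $\lmax$.

Let $\partial g$ be the limiting subdifferential of a proper lower semicontinuous function $g$. We use four standard facts \cite[Theorem~10.1, Exercise~8.8, Propositions~10.5 and~8.7]{RW}:
\begin{itemize}
\item $0\in\partial g(x)$ at every minimizer $x$;
\item $\partial(g+h)=\partial g+\nabla h$ when $h$ is continuously differentiable;
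\item the subdifferential of a separable sum is the product of the subdifferentials;
\item if $x^i\to x$, $g(x^i)\to g(x)<\infty$ and $\dist(0,\partial g(x^i))\to0$, then $0\in\partial g(x)$.
\end{itemize}
In particular, with $W=\cB L+\cC S$,
\begin{equation}\label{subF}
\partial\cF(X)=\big(\partial\Psi(L)+\cB^*\nabla f(W)\big)\times\big(\partial\Phi(S)+\cC^*\nabla f(W)\big).
\end{equation}
A point $X$ is \emph{stationary} for \eqref{model} if $0\in\partial\cF(X)$.

\begin{definition}[\textbf{KL property}]
The function $g$ has the KL property at a point $\bar x$ with $\partial g(\bar x)\ne\emptyset$ if there are $\varepsilon,\eta>0$ and a continuous concave $\varphi:[0,\eta)\to[0,\infty)$, with $\varphi(0)=0$ and a positive continuous derivative on $(0,\eta)$, such that
\[
\varphi'\big(g(x)-g(\bar x)\big)\dist(0,\partial g(x))\ge1
\]
whenever $\|x-\bar x\|<\varepsilon$ and $0<g(x)-g(\bar x)<\eta$. It is a KL function if this holds at every such $\bar x$.
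\end{definition}

\section{Alternating direction method of multipliers}\label{sec:admm}

Introduce the constraint $\cB L+\cC S=Z$ in \eqref{model}. For $\beta>0$, the augmented Lagrangian is
\[
\cL(L,S,Z,\Lambda):=\Psi(L)+\Phi(S)+f(Z)-\langle\Lambda,\cB L+\cC S-Z\rangle+\tfrac\beta2\|\cB L+\cC S-Z\|^2.
\]
The method minimizes $\cL$ over $L$, $S$ and $Z$ in turn and then updates $\Lambda$.

\medskip
\noindent\textbf{Algorithm 1.} Given $\tau,\beta>0$ and $(S^0,Z^0,\Lambda^0)$, compute for $k=0,1,\dots$
\begin{align*}
L^{k+1}&\in\Argmin_L\ \Psi(L)+\tfrac\beta2\|\cB L+\cC S^k-Z^k-\Lambda^k/\beta\|^2,\\
S^{k+1}&\in\Argmin_S\ \Phi(S)+\tfrac\beta2\|\cB L^{k+1}+\cC S-Z^k-\Lambda^k/\beta\|^2,\\
Z^{k+1}&=\argmin_Z\ \cL(L^{k+1},S^{k+1},Z,\Lambda^k),\\
\Lambda^{k+1}&=\Lambda^k-\tau\beta(\cB L^{k+1}+\cC S^{k+1}-Z^{k+1}).
\end{align*}

Each subproblem is proper, lower semicontinuous and coercive, so it has a solution. For $k\ge1$ put $X^k=(L^k,S^k)$ and $U^k=(X^k,Z^k,\Lambda^k)$, and note that $\cF(X^k)$ is finite.

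For $0<\tau<\frac{1+\sqrt5}2$, the constants and the potential function of \cite{YPC} are
\begin{gather*}
\theta:=\max\Big\{1-\tau,\ \frac{(\tau-1)\tau^2}{1+\tau-\tau^2}\Big\},\qquad
\kappa:=\max\Big\{\frac1\tau,\ \frac{\tau^2}{1+\tau-\tau^2}\Big\},\\
\bar\beta:=\max\Big\{\max\{1/\tau,\tau\}\lmax,\ -\frac{\lmin}2+\frac12\sqrt{\lmin^2+8\kappa\lmax^2}\Big\},\\
\Theta(L,S,Z,\Lambda):=\cL(L,S,Z,\Lambda)+\theta\beta\|\cB L+\cC S-Z\|^2.
\end{gather*}
The next statement collects the boundedness result and both convergence theorems of \cite[Section~4]{YPC}.

\begin{theorem}[\textbf{Yang, Pong and Chen}]\label{thm:YPC}
Let $0<\tau<\frac{1+\sqrt5}2$, $\beta>\bar\beta$ and $\Theta(U^1)<h_0$. Then:
\begin{enumerate}
\item[\rm(i)] $\{U^k\}$ is bounded;
\item[\rm(ii)] $U^{k+1}-U^k\to0$, and $X^*$ is stationary for every cluster point $(X^*,Z^*,\Lambda^*)$;
\item[\rm(iii)] if $\Theta$ is a KL function, then $\{U^k\}$ converges.
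\end{enumerate}
\end{theorem}

Two more hypotheses are listed in \cite{YPC}. One is that $\cB^*\cB$ and $\cC^*\cC$ are positive definite, which is the injectivity already assumed. The other is that $\Psi$ is continuous on its domain, which we do not need.

\section{Convergence analysis}\label{sec:conv}

Throughout this section $k\ge1$. Let $R^k:=\cB L^k+\cC S^k-Z^k$, and write $\Delta Y^k:=Y^{k+1}-Y^k$ for any sequence. The optimality conditions of the subproblems and the multiplier update read
\begin{subequations}
\begin{align}
\partial\Psi(L^{k+1})&\ni\cB^*(\Lambda^k-\beta R^k-\beta\cB\Delta L^k),\label{optL}\\
\partial\Phi(S^{k+1})&\ni\cC^*(\Lambda^k-\beta R^{k+1}-\beta\Delta Z^k),\label{optS}\\
\Lambda^{k-1}&=\beta R^k-\nabla f(Z^k),\label{optZ}\\
\Lambda^k-\Lambda^{k-1}&=-\tau\beta R^k.\label{optLam}
\end{align}
\end{subequations}
Inserting \eqref{optZ} for $k$ and $k+1$ into \eqref{optLam} eliminates the multiplier:
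\begin{equation}\label{recursion}
R^{k+1}=(1-\tau)R^k+\beta^{-1}\cQ\Delta Z^k.
\end{equation}

The $Z$-subproblem is a quadratic with Hessian $\cP:=\beta\mathcal I+\cQ$. Denote its minimum value by $\ell_k$ and let $\|V\|_\cP^2:=\langle V,\cP V\rangle$. Then
\begin{equation}\label{parabola}
\cL(X^k,Z,\Lambda^{k-1})=\ell_k+\tfrac12\|Z-Z^k\|_\cP^2\qquad\text{for all }Z.
\end{equation}
At the feasible point $Z=Z^k+R^k$, the left side is $\cF(X^k)$. At $Z=Z^k$, it is $\cL(U^k)-\tau\beta\|R^k\|^2$ by \eqref{optLam}. Hence
\begin{equation}\label{values}
\cF(X^k)=\ell_k+\tfrac12\|R^k\|_\cP^2,\qquad \cL(U^k)=\ell_k+\tau\beta\|R^k\|^2.
\end{equation}

We work under the following condition. At the end of the section we check that it holds in the setting of Theorem~\ref{thm:YPC}.

\begin{assumption}\label{ass}
$0<\tau<2$ and $\rho^2\beta(\beta+\lmax)>2\tau\lmax^2$, where $\rho:=1-|1-\tau|$.
\end{assumption}

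Since $\rho^2\le\rho\le\tau$, this implies $\beta>\lmax$. Fix any $\gamma>\tau/\rho$ so close to $\tau/\rho$ that
\begin{equation}\label{gamma}
\rho\beta(\beta+\lmax)>2\gamma\lmax^2,
\end{equation}
and define the potential
\[
E_k:=\ell_k+\gamma\beta\|R^k\|^2.
\]
Because $\gamma>1$ and $\frac12\cP\preceq\beta\mathcal I$, the first identity in \eqref{values} gives
\begin{equation}\label{sandwich}
0\le E_k-\cF(X^k)\le\gamma\beta\|R^k\|^2.
\end{equation}

The next lemma shows that the decrease of $E_k$ in one step controls every quantity we need.

\begin{lemma}\label{lem}
Under Assumption~\ref{ass}, $\{E_k\}$ is nonincreasing. Moreover, with $d_k:=\sqrt{E_k-E_{k+1}}$, there is $c>0$ such that for all $k\ge1$,
\begin{equation}\label{bounds}
\|\Delta U^k\|\le c\,d_k,\qquad
\dist(0,\partial\cF(X^{k+1}))\le c\,d_k,\qquad
0\le E_k-\cF(X^{k+1})\le c^2d_k^2.
\end{equation}
\end{lemma}

\begin{proof}
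By \eqref{optL} and the convexity of $\Psi$, the $L$-update lowers $\cL$ by at least $\frac\beta2\|\cB\Delta L^k\|^2$. The $S$-update does not raise it. So \eqref{values} and \eqref{parabola} give
\[
\ell_k+\tau\beta\|R^k\|^2-\tfrac\beta2\|\cB\Delta L^k\|^2
\ \ge\ \cL(X^{k+1},Z^k,\Lambda^k)=\ell_{k+1}+\tfrac12\|\Delta Z^k\|_\cP^2.
\]
By \eqref{recursion}, $R^{k+1}$ is a convex combination of $\pm R^k$ and $\cQ\Delta Z^k/(\rho\beta)$, with weights $1-\rho$ and $\rho$. Also $\cQ^2\preceq\frac{\lmax^2}{\beta+\lmax}\cP$, because $t^2/(\beta+t)$ increases on $[0,\infty)$. Therefore
\[
\|R^{k+1}\|^2\le(1-\rho)\|R^k\|^2+\frac{\lmax^2}{\rho\beta^2(\beta+\lmax)}\|\Delta Z^k\|_\cP^2.
\]
Multiplying this by $\gamma\beta$ and combining it with the previous inequality, we get
\[
E_k-E_{k+1}\ge\frac\beta2\|\cB\Delta L^k\|^2+(\gamma\rho-\tau)\beta\|R^k\|^2
+\Big(\frac12-\frac{\gamma\lmax^2}{\rho\beta(\beta+\lmax)}\Big)\|\Delta Z^k\|_\cP^2.
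\]
All three coefficients are positive, and $\cB$ is injective. Thus $\{E_k\}$ is nonincreasing, and $\Delta L^k$, $R^k$ and $\Delta Z^k$ are $O(d_k)$, with constants independent of $k$.

By \eqref{recursion}, $R^{k+1}=O(d_k)$ as well. The first bound in \eqref{bounds} now follows from the injectivity of $\cC$ and
\[
\Delta\Lambda^k=-\tau\beta R^{k+1},\qquad \cC\Delta S^k=R^{k+1}-R^k+\Delta Z^k-\cB\Delta L^k.
\]
Next, \eqref{optZ} gives $\nabla f(\cB L^{k+1}+\cC S^{k+1})=\cP R^{k+1}-\Lambda^k$. When this, \eqref{optL} and \eqref{optS} are inserted into \eqref{subF}, the multiplier cancels:
\[
\Big(\cB^*(\cP R^{k+1}-\beta R^k-\beta\cB\Delta L^k),\ \ \cC^*(\cQ R^{k+1}-\beta\Delta Z^k)\Big)\in\partial\cF(X^{k+1}).
\]
This proves the second bound. The third holds because \eqref{sandwich} places $E_k-\cF(X^{k+1})$ between $d_k^2$ and $d_k^2+\gamma\beta\|R^{k+1}\|^2$.
\end{proof}

Since $E_k\ge\cF(X^k)\ge0$, the potential decreases to a finite limit $E_*$, and $d_k\to0$. By \eqref{bounds} and \eqref{optLam},
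\begin{equation}\label{limits}
\Delta U^k\to0,\qquad R^k\to0,\qquad \dist(0,\partial\cF(X^k))\to0,\qquad \cF(X^k)\to E_*.
\end{equation}

\begin{proposition}[\textbf{Boundedness}]\label{prop:bdd}
If Assumption~\ref{ass} holds and $\ell_1+(\tau/\rho)\beta\|R^1\|^2<h_0$, then $\{U^k\}$ is bounded.
\end{proposition}

\begin{proof}
Take $\gamma$ so close to $\tau/\rho$ that \eqref{gamma} holds and $E_1<h_0$. Then $\Psi(L^k)+\Phi(S^k)\le\cF(X^k)\le E_1<h_0$, so $\{X^k\}$ is bounded. Since $R^k\to0$, $\{Z^k\}$ is bounded, and so is $\{\Lambda^k\}$ by \eqref{optZ}.
\end{proof}

\begin{theorem}[\textbf{Subsequential convergence}]\label{thm:sub}
Under Assumption~\ref{ass}, every cluster point $U^*=(X^*,Z^*,\Lambda^*)$ of $\{U^k\}$ satisfies $\cF(X^*)=E_*$ and $0\in\partial\cF(X^*)$.
\end{theorem}

\begin{proof}
Write $X^*=(L^*,S^*)$ and let $U^{k_i}\to U^*$. By \eqref{limits}, also $U^{k_i-1}\to U^*$. Compare the minimizers $L^{k_i}$ and $S^{k_i}$ with the candidates $L^*$ and $S^*$ in their subproblems. In each comparison the two quadratic terms have the same limit, so
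\[
\limsup_i\Psi(L^{k_i})\le\Psi(L^*),\qquad \limsup_i\Phi(S^{k_i})\le\Phi(S^*).
\]
With lower semicontinuity, this gives $\cF(X^{k_i})\to\cF(X^*)$. Both claims now follow from \eqref{limits} and the last of the four facts in Section~\ref{sec:prelim}.
\end{proof}

For the whole sequence, we apply the KL inequality to $\cF$ rather than to the potential. The third bound in \eqref{bounds} accounts for the difference between them.

\begin{theorem}[\textbf{Convergence of the whole sequence}]\label{thm:whole}
Let Assumption~\ref{ass} hold and let $U^*=(X^*,Z^*,\Lambda^*)$ be a cluster point of $\{U^k\}$. If $\cF$ has the KL property at $X^*$, then $\sum_k\|\Delta U^k\|<\infty$ and $U^k\to U^*$.
\end{theorem}

\begin{proof}
Take $\varepsilon,\eta,\varphi$ from the KL property. By Theorem~\ref{thm:sub}, $e_k:=E_k-\cF(X^*)$ decreases to $0$. On $[0,\eta)$ define the concave function
\[
\psi(t):=2c\big(\varphi(t/2)+\sqrt{2t}\big),\qquad\text{so that}\qquad
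\psi'(t)=c\,\varphi'(t/2)+c\sqrt{2/t}\quad(t>0).
\]
We claim that if $e_k<\eta$ and $\|X^{k+1}-X^*\|<\varepsilon$, then
\begin{equation}\label{telescope}
d_k\le\psi(e_k)-\psi(e_{k+1}).
\end{equation}
Both sides vanish if $e_k=0$, so let $e_k>0$. One of the two brackets in
\[
e_k=\big[E_k-\cF(X^{k+1})\big]+\big[\cF(X^{k+1})-\cF(X^*)\big]
\]
is at least $e_k/2$.
\begin{itemize}
\item If it is the first, then \eqref{bounds} gives $c\sqrt{2/e_k}\,d_k\ge1$.
\item If it is the second, then that bracket lies in $[e_k/2,e_k]\subset(0,\eta)$. As $\varphi'$ is nonincreasing, the KL inequality and \eqref{bounds} give $c\,\varphi'(e_k/2)\,d_k\ge1$.
\end{itemize}
In either case $\psi'(e_k)d_k\ge1$. Hence $d_k\le\psi'(e_k)d_k^2=\psi'(e_k)(e_k-e_{k+1})$, and concavity yields \eqref{telescope}.

Since $X^*$ is a cluster point, we can choose $N$ with $e_N<\eta$ and $\|X^N-X^*\|+c\,\psi(e_N)+c\sqrt{e_N}<\varepsilon$. Let $k\ge N$, and suppose that \eqref{telescope} holds at all indices $j$ with $N\le j<k$. As $d_k\le\sqrt{e_N}$,
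\[
\|X^{k+1}-X^*\|\le\|X^N-X^*\|+c\sum_{j=N}^{k-1}d_j+c\,d_k<\varepsilon,
\]
so \eqref{telescope} holds at $k$ too. By induction it holds for all $k\ge N$, and $\sum_{k\ge N}\|\Delta U^k\|\le c\,\psi(e_N)$. Thus $\{U^k\}$ converges, necessarily to $U^*$.
\end{proof}

It remains to check that the hypotheses of \cite{YPC} imply ours.

\begin{proof}[Proof of Theorem~\ref{thm:YPC}]
We have
\[
\tau/\rho\le\tau+\theta\qquad\text{and}\qquad\tau/\rho^2\le\kappa.
\]
For $\tau\le1$ this is clear, since $\rho=\tau$. For $\tau>1$, put $q:=1+\tau-\tau^2>0$. Then $\tau+\theta=\tau/q$ and $\kappa\ge\tau^2/q$, while $\rho-q=(\tau-1)^2>0$ and $\tau\rho^2-q=(\tau-1)^3>0$.

The condition $\beta>\bar\beta$ gives $\beta(\beta+\lmin)>2\kappa\lmax^2$, so Assumption~\ref{ass} holds. By \eqref{values},
\[
\ell_1+(\tau/\rho)\beta\|R^1\|^2\le\ell_1+(\tau+\theta)\beta\|R^1\|^2=\Theta(U^1)<h_0.
\]
Thus (i) follows from Proposition~\ref{prop:bdd}, and (ii) from \eqref{limits} and Theorem~\ref{thm:sub}.

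For (iii), consider the continuous map $J(X):=(X,W,-\nabla f(W))$, where $W=\cB L+\cC S$. The constraint residual vanishes at $J(X)$, so direct differentiation and \eqref{subF} give
\[
\Theta(J(X))=\cF(X),\qquad \partial\Theta(J(X))=\partial\cF(X)\times\{0\}\times\{0\}.
\]
By (i) there is a cluster point $(X^*,Z^*,\Lambda^*)$, and $0\in\partial\Theta(J(X^*))$ by (ii). The KL inequality for $\Theta$ at $J(X^*)$, applied to the points $J(X)$ with $X$ near $X^*$, is the KL inequality for $\cF$ at $X^*$. So Theorem~\ref{thm:whole} applies.
\end{proof}

\begin{remark}[\textbf{The threshold}]
For $0<\tau<2$, Assumption~\ref{ass} says that
\[
\beta>\beta_*:=\frac{\lmax}2\Big(\sqrt{1+8\tau/\rho^2}-1\Big).
\]
When $\tau\ge1$, this simplifies to $\beta_*=\tau\lmax/(2-\tau)$. The last proof shows that $\beta_*\le\bar\beta$ wherever $\bar\beta$ is defined. For instance, if $\cA=\mathcal I$ and $\tau=1.6$, then $\beta_*=4$ and $\bar\beta\approx10.8$.
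\end{remark}

\section{Sharpness of the threshold}\label{sec:sharp}

This section is not needed for the proof. It shows that no smaller number can replace $\beta_*$.

Identify $\mathbb R^{2\times1}$ with $\mathbb C$, and take $\cA=\cB=\cC=\mathcal I$ and $D=0$, so that $\lmax=1$. Let $\Psi$ be the indicator function of $\{0\}$, and $\Phi$ that of the $p$th roots of unity, where $p\ge2$. Then $h_0=\infty$, and $\cF$ is a KL function because its domain is finite. Put
\[
\omega=2\pi/p,\qquad\zeta=e^{\mathrm i\omega},\qquad w=1-\zeta^{-1},\qquad b=1+(1-\tau)\beta,\qquad M=\tau\beta+bw.
\]
When $M\ne0$, substitution shows that the periodic sequence
\[
L^k=0,\qquad S^k=\zeta^k,\qquad Z^k=(1-w/M)\zeta^k,\qquad\Lambda^k=-(\tau\beta/M)\zeta^k
\]
satisfies \eqref{optZ} and \eqref{optLam}, which characterize the $Z$- and $\Lambda$-updates. The $S$-update selects a $p$th root of unity nearest to
\[
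Z^k+\Lambda^k/\beta=v\zeta^k,\qquad\text{where}\quad v=\frac{\tau(\beta-1)+(b-1)w}{\tau\beta+bw}.
\]
So if $\zeta$ is a root nearest to $v$, this sequence is a run of Algorithm~1 whose increments do not tend to zero.

\begin{example}
Let $1\le\tau<2$ and $p=2$. Then $M=(2-\tau)\beta+2>0$ and $v=((2-\tau)\beta-\tau)/M$. For every $\beta\le\beta_*$ we have $v\le0$, so $\zeta=-1$ is a nearest root.
\end{example}

\begin{example}
Let $0<\tau<1$, so that $\tau\beta_*(\beta_*+1)=2$ and $\beta_*>1$. Fix $\beta>1$ and let $p\to\infty$. Since $w=\mathrm i\omega+O(\omega^2)$, we have $M\to\tau\beta$ and
\[
\frac{\arg v}{\omega}\ \longrightarrow\ \frac{b-1}{\tau(\beta-1)}-\frac b{\tau\beta}
=\frac12+\frac{2-\tau\beta(\beta+1)}{2\tau\beta(\beta-1)}.
\]
For every $\beta<\beta_*$ sufficiently close to $\beta_*$, this limit lies in $(\frac12,\frac32)$. For large $p$, the root nearest to $v$ is then $\zeta$.
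\end{example}

\section{Concluding remarks}\label{sec:end}

We have derived the theorem of Yang, Pong and Chen from the three bounds in \eqref{bounds}, under weaker hypotheses and with a sharp penalty threshold. Convexity of $\Psi$ was used only to control $\Delta L^k$ in Lemma~\ref{lem}. The least-squares form of $f$ is what makes \eqref{parabola} an identity. We have not determined the sharp threshold for a general smooth loss.

\end{document}
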